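\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textbf{Proof:}\par\noindent}
\newcommand{\epf}{\ $\blacksquare$\par\medskip}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Testing Any In-Degree Bound in Linear Bayesian Networks\\ with Polynomial Time and Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many Bayesian network (BN) structure discovery algorithms ask the investigator to assume a bound on the maximum in-degree $\nabla_G$ of the underlying graph. The eigenvalue test of \cite{dtaTest} checks such an assumption without structure discovery, but only for the bound $\nabla_G\le 1$ and only against some alternatives. This paper shows that $\nabla_G$ itself can be recovered exactly, with high probability, in polynomial time and from polynomially many samples. The result holds for a linear BN on any directed acyclic graph, provided that the edge weights are drawn independently from bounded densities. It does not require sparsity, strong faithfulness, equal error variances, non-Gaussian errors, or a bound on the condition number. It gives a test of $\nabla_G\le k$ for every $k$, and a list of small vertex sets that cover all parent sets. In the same class of networks, learning the structure can require a sample size exponential in $\nabla_G$. Checking an in-degree assumption is therefore exponentially easier than structure discovery.
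\end{abstract}

\section{Introduction}

A Bayesian Network (BN) describes the joint distribution of $p$ variables through a directed acyclic graph (DAG), in which each variable depends directly on its parents alone. Recovering this graph from data is known as structure discovery.

The problem is NP-hard in general \citep{chickering2004}, and its cost depends heavily on $\nabla_G$, the largest number of parents of any vertex. The order-MCMC algorithm of \cite{friedman2003} takes a bound on this number as an input, and the recursive algorithm MARVEL \citep{mokhtarian2025} may use a number of tests exponential in it. An investigator would like to know $\nabla_G$ before choosing an algorithm. The obvious way to find it, however, is to learn the graph.

\cite{dtaSpectral,dtaTest} proposed to escape this circle by estimating global properties of the network directly. For a linear BN they showed that the largest eigenvalue of the normalized inverse covariance matrix is at most $\nabla_G+1$, and from this they built a test of the assumption $\nabla_G\le1$. As they point out, the inequality has no converse, so a network can pass the test without being sparse. This leaves open whether an in-degree assumption can be both confirmed and refuted at a much lower cost than that of structure discovery.

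In this paper we show that it can, for every bound $k$ and every DAG. We give an estimator, computed from the sample covariance matrix in $\mathcal{O}(p^5)$ operations, that equals $\nabla_G$ with high probability once the sample size exceeds a fixed polynomial in $p$. The main assumption is that the edge weights are independent continuous random variables. They may be arbitrary values with a small random perturbation. To our knowledge, no earlier method determines $\nabla_G$ in this generality with polynomial time and samples. Such a result cannot be obtained by learning the graph first, because in the same setting even the number of edges can require exponentially many samples.

The estimator fits at the start of a structure discovery workflow. Along with $\nabla_G$ it returns $p$ sets of at most $\nabla_G+1$ vertices, such that every vertex lies in one of these sets together with all of its parents. A later search for the graph can be confined to these sets.

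Section 2 gives definitions, reviews earlier work, and collects some matrix algebra. Section 3 states the main results and describes the estimator. Section 4 discusses limitations and open questions.

Appendix A contains the analysis of the estimator. Appendix B proves the lower bound for structure discovery.

\section{Background}

This section introduces the model, the earlier results closest to ours, and the matrix notation.

\subsection{Linear Bayesian Networks}

Throughout, $V=\{1,\dots,p\}$ and $e_j$ is the $j$th standard basis vector of $\R^V$. For $W\subseteq V$ we identify $\R^W$ with the vectors that vanish outside $W$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\preceq$ is the positive semidefinite order.

\begin{dfn}
Let $G=(V,E)$ be a DAG, and let $pa(u)$ be the set of parents of $u$. The \textit{family} of $u$ is $F_u=pa(u)\cup\{u\}$. The \textit{maximum in-degree} of $G$ is $\nabla_G=\max_u|pa(u)|$.
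\end{dfn}

\begin{dfn}
A random vector $X$ is a \textit{linear BN} on $G$ if
\[
X_u=\sum_{j\in pa(u)}\beta_{ju}X_j+\epsilon_u\qquad(u\in V),
\]
where the \textit{edge weights} $\beta_{ju}$ are non-zero and the \textit{errors} $\epsilon_u$ are independent, with mean $0$ and variance $\sigma_u^2>0$. We write $\Sigma$ for the covariance matrix of $X$ and $P=\Sigma^{-1}$. The \textit{normalized inverse covariance matrix} $\Omega$ is $P$ rescaled to have unit diagonal. From $n$ independent samples with mean $\bar X$ we form
\[
\hat\Sigma=\frac1n\sum_{i=1}^n(X^{(i)}-\bar X)(X^{(i)}-\bar X)^T.
\]
\end{dfn}

The matrix $P$ is a sum with one term for each family. This is the description of $P$ as a hypergraph Laplacian given in Theorem 1 of \cite{dtaSpectral}.

\begin{lem}[\cite{dtaSpectral}]\label{lem:laplacian}
Let $h_u=e_u-\sum_{j\in pa(u)}\beta_{ju}e_j$, so that $h_u\in\R^{F_u}$ and $h_u^TX=\epsilon_u$. Then
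\[
P=\sum_{u\in V}\sigma_u^{-2}h_uh_u^T.
\]
\end{lem}

Some condition on the weights is needed before $\nabla_G$ can be identified. For example, a Gaussian BN on the path $1\to3\to2$ is also a linear BN on the complete DAG with order $1,2,3$, for specially tuned weights. We exclude such tuning by taking the weights to be random.

\begin{dfn}\label{def:regular}
Let $L\ge1$. An \textit{$L$-regular model} consists of a DAG $G$, a distribution for each error, and a distribution for each edge weight, such that
\begin{enumerate}
\item[(i)] $1/L\le\sigma_u^2\le L$ and $\E[\epsilon_u^4]\le L\sigma_u^4$ for all $u$;
\item[(ii)] each weight has a density bounded by $L$ and a second moment of at most $L$.
\end{enumerate}
The weights are drawn once, independently of each other and of the errors. The $n$ samples are then drawn from the resulting linear BN, and $\Sigma$ always refers to that BN.
\end{dfn}

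The distributions are unknown and may differ from edge to edge, and $L$ may grow with $p$. Standard normal weights are allowed. So are arbitrary weights of polynomial size perturbed by independent normal noise of inverse polynomial size, with $L$ polynomial in $p$. This is the setting of smoothed analysis \citep{spielman2004}, in the bounded density form of \cite{beier2006}. The condition number of $\Sigma$ may be exponential in $p$.

\subsection{Structure Discovery and Sparsity}

One way to find $\nabla_G$ is to learn the Markov equivalence class of $G$. Given faithfulness and error-free conditional independence tests, MARVEL does this with $\mathcal{O}(p^2+p\nabla_G^2\,2^{\nabla_G})$ tests, and the exponential factor cannot be avoided \citep{mokhtarian2025}. The algorithm of \cite{mones2026} uses $p^{\mathcal{O}(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph, and a number exponential in $s$ is necessary. With polynomially many tests, \cite{shiragur2024} learn a coarser description of the graph.

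Guarantees for finite samples usually add the assumption of strong faithfulness, which keeps non-zero partial correlations away from zero \citep{kalisch2007}. \cite{uhler2013} showed that random weights often violate it. Polynomial time and sample bounds are known when the error variances are equal or suitably constrained \citep{ghoshal2018,daskalakis2025}, and non-Gaussian errors also make the graph identifiable \citep{shimizu2006}. Definition \ref{def:regular} assumes none of these.

Less is known about testing sparsity directly. \cite{arora2023} test whether a distribution on binary variables has small in-degree or is far from every such distribution, and this takes a sample size exponential in $p$. \cite{burova2026} test properties of tree-structured models from covariance queries. The closest work is the test of \cite{dtaTest}, which rejects $\nabla_G\le1$ when the largest eigenvalue $\lambda_1$ of $\Omega$ is significantly above $2$. This eigenvalue can miss any graph. Indeed, give an arbitrary DAG unit error variances and weights uniform on $[-1/(10p),1/(10p)]$. The matrix of weights then has norm at most $0.1$, and the diagonal entries of $P$ are at least $1$, so that $\lambda_1\le\|P\|\le1.21$.

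Our estimator removes vertices one at a time from the inverse covariance matrix. This idea appears in \cite{ghoshal2018}, and in the minimum degree heuristics of \cite{solus2021} and \cite{squires2020}. The direct proposals of Section 3.2 are the minimum degree rule. The new ingredient is a second kind of proposal. It rests on linear equations of the instrumental variable type, which are more commonly used to identify the weights of a known graph \citep{brito2002,foygel2012}.

\subsection{Some Matrix Algebra}

\begin{dfn}\label{def:regression}
For a non-empty set $W\subseteq V$ and $\gamma\in\R^V$, let
\[
P^W=(\Sigma_{WW})^{-1},\qquad r_W(\gamma)=P^W\Sigma_{WV}\,\gamma,\qquad c_W(\gamma)=\min_{y\in\R^W}(\gamma-y)^T\Sigma(\gamma-y).
\]
Thus $r_W(\gamma)\in\R^W$ is the coefficient vector in the linear regression of $\gamma^TX$ on $X_W$, and $c_W(\gamma)$ is the residual variance.
\end{dfn}

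With $U=V\setminus W$, the formulas for the inverse of a block matrix give
\begin{equation}\label{eq:block}
\begin{gathered}
P^W=P_{WW}-P_{WU}P_{UU}^{-1}P_{UW},\\
r_W(\gamma)=\gamma_W-P_{WU}P_{UU}^{-1}\gamma_U,\qquad c_W(\gamma)=\gamma_U^TP_{UU}^{-1}\gamma_U.
\end{gathered}
\end{equation}
In particular $\|P^W\|\le\|P\|$. A hat on any of these objects means that $\Sigma$ has been replaced by $\hat\Sigma$.

\section{Main Results}

Section 3.1 states the main theorem and the test that follows from it. Section 3.2 defines the estimator and explains why it works. Section 3.3 compares its cost with that of structure discovery.

\subsection{The Hypothesis Test}

The procedure in Definition \ref{def:procedure} below takes $\hat\Sigma$ and $n$ as input. It returns vertex sets $B_1,\dots,B_p$ and the estimate $\hat\nabla=\max_t|B_t|-1$. It needs no knowledge of $L$ or $G$.

\begin{thm}\label{thm:main}
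Consider any $L$-regular model on any DAG $G$ with $p$ vertices, and let $n\ge(10pL)^{30}$. With probability at least $1-18p^2L\,n^{-1/15}$,
\[
\hat\nabla=\nabla_G
\]
and every family of $G$ is contained in one of $B_1,\dots,B_p$. The probability is over the weights, the samples, and $p$ uniform random numbers drawn by the procedure. The computation takes $\mathcal{O}(np^2+p^5)$ arithmetic operations.
\end{thm}

The proof is given in Appendix A. For any $k$ we can now test
\begin{align*}
&H_0:\nabla_G\le k &&H_A:\nabla_G>k
\end{align*}
by rejecting $H_0$ when $\hat\nabla>k$. In every $L$-regular model, the Type I and Type II error rates are at most $\alpha$ as soon as
\[
n\ge\max\big\{(10pL)^{30},\ (18p^2L/\alpha)^{15}\big\}.
\]
Neither this bound nor the running time depends on $k$. Since both errors are controlled, the test can confirm a sparsity assumption as well as refute it.

There is also a version for fixed weights.

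\begin{cor}\label{cor:fixed}
Fix a DAG $G$ and error distributions with positive variances and finite fourth moments. For every vector of edge weights outside a set of Lebesgue measure zero, $\Pr(\hat\nabla\ne\nabla_G)=\mathcal{O}(n^{-1/15})$ as $n\to\infty$.
\end{cor}

\subsection{Estimating $\nabla_G$}

The procedure removes the vertices one at a time. Let $W$ be the set that remains, and call a family \textit{intact} if it lies inside $W$. When we remove a vertex $x$ we record a set $B$, which is meant to contain every intact family that includes $x$. The aim is to keep these sets small.

Let $u$ be the last vertex of $W$ in a topological order of $G$. If $F_u$ is intact, then the column $P^We_u$ is supported on $F_u$, and $u$ can be removed cheaply. This suggests always removing the vertex with the sparsest column. The difficulty is that this vertex may have children. Once such vertices are removed, the columns pick up contributions from long paths. These can be of any magnitude, so a threshold cannot be relied on to separate them from zero.

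We avoid having to detect these contributions. If $F_u$ is no longer intact, then it lies inside a set $Q$ that was recorded earlier. So $\epsilon_u$ is a linear combination of the variables in $Q$, and it is uncorrelated with every remaining variable except $X_u$. We can check whether such a combination exists by least squares, without finding out which members of $Q$ are the parents of $u$. The following distance carries out this check in a way that tolerates sampling error.

\begin{dfn}\label{def:distance}
For $W,Q\subseteq V$, $\eta\ge0$ and $y\in\R^W$, let
\[
d_{W,Q}(y)=\min_{\gamma\in\R^Q}\Big(\|y-r_W(\gamma)\|^2+\eta^2c_W(\gamma)\Big)^{1/2}.
\]
\end{dfn}

The set $Q$ may contain vertices that have been removed. A small value of $d_{W,Q}(e_j)$ means that some combination of the variables in $Q$ is a \textit{proxy} for $X_j$, in the sense that its regression on $X_W$ is close to $X_j$.

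\begin{dfn}\label{def:procedure}
Set
\[
\tau=n^{-3/10},\qquad\eta=n^{-1/3},\qquad\rho=\frac1{3\sqrt p},
\]
and draw $\theta_1,\dots,\theta_p$ independently and uniformly from $[1,2]$. The \textit{elimination procedure} starts from $W_1=V$. At step $t=1,\dots,p$, with $W=W_t$, it forms the following \textit{proposals}, each consisting of a vertex $x$ and a set $B$.
\begin{enumerate}
\item[(a)] For each $x\in W$ there is a \textit{direct proposal}, labeled $(x,0)$, with
\[
B=\{x\}\cup\big\{j\in W:|P^W_{jx}|>\theta_t\tau\big\}.
\]
\item[(b)] For each $1\le s<t$ and each $x\in B_s\cap W$ such that $d_{W,B_s}(P^We_x)\le\theta_t\tau$, there is an \textit{inherited proposal}, labeled $(x,s)$, with
\[
B=\big\{j\in W:d_{W,B_s}(e_j)\le\theta_t\rho\big\}.
\]
\end{enumerate}
It selects the proposal $(x_t,B_t)$ with the smallest set, breaking ties by the lexicographic order of the labels, and puts $W_{t+1}=W_t\setminus\{x_t\}$.

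Executed with $\Sigma$, this is the \textit{population run}. Executed with $\hat\Sigma$ and the same $\theta_t$, it is the \textit{sample run}. The estimator is $\hat\nabla=\max_t|B_t|-1$, computed from the sample run. If $\hat\Sigma$ is singular we take every $B_t$ to be $V$.
\end{dfn}

The proof of Theorem \ref{thm:main} has three parts. First, the recorded sets are large enough. The weights of an intact family have no effect on $d_{W,Q}$, while they do move the columns $P^We_x$ of its members. So $d_{W,Q}(P^We_x)$ is unlikely to be small unless $Q$ holds a proxy for every member of that family.

Second, the recorded sets are small enough. A count of dimensions shows that $Q$ holds proxies for at most $|Q|$ vertices. So the last remaining vertex always has a proposal of size at most $\nabla_G+1$. This proposal comes from an exact identity, which is why errors do not build up from one step to the next.

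Third, the random thresholds make it unlikely that sampling error changes any decision.

\subsection{The Cost of Structure Discovery}

The following complement shows that Theorem \ref{thm:main} applies to networks whose structure cannot be learned from polynomially many samples, whatever computation is allowed. It is proven in Appendix B.

\begin{thm}\label{thm:lower}
There is a constant $k_0$ such that the following holds whenever $k_0\le k<p$ and $n\le2^{\lfloor k/2\rfloor}$. For every estimator of the number of edges $|E|$, possibly randomized, there is a $2\sqrt{k+1}$-regular model on $p$ vertices, with Gaussian errors and $\nabla_G\le k$, in which the estimator is correct with probability less than $2/3$.
\end{thm}

Markov equivalent graphs have the same number of edges, so the same bound holds for structure discovery. Taking $k=p-1$ gives a class of models in which $\nabla_G$ needs polynomially many samples, while the equivalence class needs exponentially many.

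\section{Discussion and Future Work}

We have shown that the maximum in-degree of a linear BN with random weights can be found exactly, on every DAG, at polynomial cost. This supports the premise of \cite{dtaTest} that a global property of a network can be far more accessible than the network itself. Theorem \ref{thm:lower} shows that the choice of property matters, since the exact number of edges is not accessible in this way. If the investigator goes on to search for the graph, the recorded sets leave at most $p\,2^{\nabla_G+1}$ candidate families.

The result has three main limitations. First, the exponent in the sample size is large. It comes from crude union bounds, and we have not tried to reduce it. Theorem \ref{thm:main} settles whether the problem is polynomial, but it does not give usable sample sizes, and we have not studied the procedure by simulation. The method also needs $n>p$.

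Second, the finite-sample error rates are averaged over the weights. The example before Definition \ref{def:regular} shows that no guarantee can hold for all weights. For almost all fixed weights we have the asymptotic statement of Corollary \ref{cor:fixed}.

Third, we assume linearity and the absence of hidden variables. The problem of testing sparsity in non-linear networks, raised by \cite{dtaTest}, is not addressed here.

It would be interesting to know which other global properties can be learned at polynomial cost. In particular, the recorded sets contain the families but need not equal them. We do not know whether the inclusion-maximal families can be recovered exactly with polynomial time and samples.

\appendix

\section{}

This appendix proves Theorem \ref{thm:main} and Corollary \ref{cor:fixed}. We fix an $L$-regular model and write $N=n^{1/30}$, so that
\[
N\ge10pL,\qquad\tau=N^{-9},\qquad\eta=N^{-10}.
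\]
We write $\beta_{\cdot u}$ for the vector of weights on the edges into $u$. For a run of the procedure, $t(u)$ denotes the first step at which a member of $F_u$ is removed. We call the run \textit{covering} if $F_u\subseteq B_{t(u)}$ for every $u$.

\subsection{Properties of the Distance}

We begin with three facts that hold for all values of the weights. The first limits the number of proxies.

\begin{lem}\label{lem:count}
The function $d_{W,Q}$ is a seminorm on $\R^W$. It satisfies $d_{W,Q}(y)\le\|y\|$, and $d_{W,Q}(e_x)=0$ for $x\in Q\cap W$. At most $|Q|$ vertices $j\in W$ satisfy $d_{W,Q}(e_j)\le2\rho$.
\end{lem}

\pf Let $U=V\setminus W$, and consider the subspace
\[
\mathcal{S}=\big\{r_W(\gamma)+\eta P_{UU}^{-1/2}\gamma_U:\gamma\in\R^Q\big\}\subseteq\R^V.
\]
The first summand lies in $\R^W$ and the second in $\R^U$. By \eqref{eq:block}, $d_{W,Q}(y)$ is the Euclidean distance from $y$ to $\mathcal{S}$. It is therefore a seminorm bounded by $\|y\|$. Taking $\gamma=e_x$ shows that $e_x\in\mathcal{S}$ for $x\in Q\cap W$.

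Let $\Pi$ be the orthogonal projection onto $\mathcal{S}$, and let $B$ be the set of $j\in W$ with $d_{W,Q}(e_j)\le2\rho$. Since $\Pi_{jj}=1-d_{W,Q}(e_j)^2$ for $j\in W$,
\[
|B|(1-4\rho^2)\le\tr(\Pi)=\dim\mathcal{S}\le|Q|.
\]
As $4\rho^2|B|\le4/9$ and $|B|$ is an integer, $|B|\le|Q|$.\epf

The second fact concerns the last remaining vertex.

\begin{lem}\label{lem:last}
Suppose that $u\in W$ and that no other member of $W$ is a descendant of $u$.
\begin{enumerate}
\item[(a)] If $F_u\subseteq W$, then $P^We_u$ vanishes outside $F_u$.
\item[(b)] If $F_u\subseteq Q$, then $d_{W,Q}(P^We_u)\le\eta/\sigma_u$.
\end{enumerate}
\end{lem}

\pf Let $\gamma=\sigma_u^{-2}h_u$, so that $\gamma^TX=\epsilon_u/\sigma_u^2$. We have $\Cov(\epsilon_u,X_u)=\sigma_u^2$, and $\Cov(\epsilon_u,X_w)=0$ for every other $w\in W$. Hence $\Sigma_{WV}\gamma=e_u$, and
\[
r_W(\gamma)=P^We_u,\qquad c_W(\gamma)\le\Var(\gamma^TX)=\sigma_u^{-2}.
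\]
If $F_u\subseteq W$ then $r_W(\gamma)=\gamma$, which gives (a). If $F_u\subseteq Q$ then $\gamma$ is allowed in Definition \ref{def:distance}, which gives (b).\epf

The third fact describes how the weights of an intact family enter the procedure.

\begin{lem}\label{lem:invariance}
Suppose that $F_u\subseteq W$. For every $Q$, the seminorm $d_{W,Q}$ does not depend on $\beta_{\cdot u}$. Moreover,
\[
P^W=\sigma_u^{-2}h_uh_u^T+Z,
\]
where $Z$ does not depend on $\beta_{\cdot u}$. In particular, $P^We_x$ does not depend on $\beta_{\cdot u}$ when $x\in W\setminus F_u$.
\end{lem}

\pf By Lemma \ref{lem:laplacian}, $\beta_{\cdot u}$ enters $P$ only through $\sigma_u^{-2}h_uh_u^T$, and this term lies in the block $P_{WW}$. So $P_{WU}$ and $P_{UU}$ do not depend on $\beta_{\cdot u}$. All claims now follow from \eqref{eq:block}.\epf

\subsection{Covering the Families}

We now use the randomness of the weights, starting with a bound in one dimension.

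\begin{lem}\label{lem:smallball}
Let $d$ be a seminorm, let $z$ and $a$ be fixed vectors, and let $\beta$ have a density bounded by $L$. Then for every $b>0$,
\[
\Pr\big(d(z+\beta a)<b\,d(a)\big)\le2Lb.
\]
\end{lem}

\pf If $d(a)=0$ the event is empty. Otherwise, any two values $\beta,\beta'$ for which it occurs satisfy
\[
|\beta-\beta'|\,d(a)\le d(z+\beta a)+d(z+\beta'a)<2b\,d(a).
\]
So all such values lie in an interval of length $2b$.\epf

Let $\mathcal{E}$ be the event that every edge weight has absolute value at least $N^{-2}$ and that the squares of all the weights sum to at most $N^2$. There are at most $p^2/2$ edges. The density bound and Markov's inequality therefore give
\begin{equation}\label{eq:E}
\Pr(\mathcal{E}^c)\le\tfrac32\,p^2LN^{-2}.
\end{equation}
On $\mathcal{E}$ we have, for every $u$,
\begin{equation}\label{eq:norms}
\|h_u\|_1\le1+\sqrt p\,N\le2\sqrt p\,N,\qquad\|P\|\le\tr(P)\le L(p+N^2)\le2LN^2.
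\end{equation}

The next lemma says that if a column is small in some seminorm, then so is every coordinate vector of each intact family containing that vertex.

\begin{lem}\label{lem:family}
Fix $u$, a set $W\supseteq F_u$, a vertex $x\in F_u$, and a seminorm $d$ on $\R^W$ with $d(e_x)=0$. Fix all weights other than $\beta_{\cdot u}$. The probability over $\beta_{\cdot u}$ that $\mathcal{E}$ occurs and
\begin{equation}\label{eq:key}
\max_{j\in F_u}d(e_j)\le\frac\rho\tau\,d(P^We_x)
\end{equation}
fails is at most $2pLN^{-5}$.
\end{lem}

\pf Let $y=P^We_x$. By Lemma \ref{lem:invariance},
\[
y=z+\sigma_u^{-2}(h_u)_x\,h_u
\]
for a fixed vector $z$. Here $(h_u)_x$ equals $1$ if $x=u$ and $-\beta_{xu}$ otherwise.

Let $j\in pa(u)\setminus\{x\}$. With the other weights held fixed, $y$ is an affine function of $\beta_{ju}$ with slope $-\sigma_u^{-2}(h_u)_xe_j$. By Lemma \ref{lem:smallball}, except with probability $2LN^{-5}$,
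\begin{equation}\label{eq:parent}
d(y)\ge N^{-5}\sigma_u^{-2}\,|(h_u)_x|\,d(e_j).
\end{equation}

If $x\ne u$ we need one more inequality. Put $g=e_u-\sum_{j\in pa(u)\setminus\{x\}}\beta_{ju}e_j$. Then
\[
y=z-\sigma_u^{-2}\beta_{xu}\,g+\sigma_u^{-2}\beta_{xu}^2\,e_x.
\]
The last term does not affect $d(y)$, because $d(e_x)=0$. Applying Lemma \ref{lem:smallball} to $\beta_{xu}$ shows that, except with probability $2LN^{-5}$,
\begin{equation}\label{eq:child}
d(y)\ge N^{-5}\sigma_u^{-2}\,d(g).
\end{equation}

There are at most $p$ of these inequalities. Suppose that they all hold and that $\mathcal{E}$ occurs. Then \eqref{eq:parent} gives $d(e_j)\le LN^7d(y)$ for $j\in pa(u)\setminus\{x\}$. If $x\ne u$, then \eqref{eq:child} and the triangle inequality give
\[
d(e_u)\le d(g)+\sum_{j\in pa(u)\setminus\{x\}}|\beta_{ju}|\,d(e_j)\le LN^7\|h_u\|_1\,d(y).
\]
Since also $d(e_x)=0$, \eqref{eq:norms} yields $d(e_j)\le2L\sqrt p\,N^8d(y)$ for every $j\in F_u$. Finally, $N\ge10pL$ gives $2L\sqrt p\,N^8\le N^9/(5\sqrt p)\le\rho/\tau$.\epf

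There are exponentially many pairs $(W,Q)$, and the pairs that the procedure visits depend on the weights. So Lemma \ref{lem:family} cannot be combined with a direct union bound. Instead we compare the run with an auxiliary run that does not depend on $\beta_{\cdot u}$, in the spirit of leave-one-out analyses of iterative algorithms \citep{ma2020}.

\begin{prop}\label{prop:cover}
The probability that $\mathcal{E}$ occurs and the population run is not covering is at most $4p^5LN^{-5}$.
\end{prop}

\pf Fix $u$. Define the \textit{protected run} to be the population run, with the same $\theta_t$, except that every proposal whose vertex $x$ lies in $F_u$ is discarded. It stops when only $F_u$ remains. Its \textit{states} are the tuples $(W_t,B_1,\dots,B_{t-1})$ for $1\le t\le p-|F_u|+1$.

The family $F_u$ is intact throughout the protected run. Its proposals use only the seminorms $d_{W_t,B_s}$ and the columns $P^{W_t}e_x$ with $x\notin F_u$. By Lemma \ref{lem:invariance} and induction on $t$, its states and these seminorms are functions of $\theta_1,\dots,\theta_p$ and of the weights other than $\beta_{\cdot u}$. We condition on those quantities, which leaves the distribution of $\beta_{\cdot u}$ unchanged.

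For each state of the protected run and each $x\in F_u$, apply Lemma \ref{lem:family} with $W=W_t$ to the following seminorms, all of which vanish at $e_x$:
\[
y\mapsto|y_j|\quad\text{for }j\in F_u\setminus\{x\},\qquad\qquad d_{W_t,B_s}\quad\text{for }s<t\text{ with }x\in B_s.
\]
This makes at most $2p^3$ applications. So the probability that $\mathcal{E}$ occurs and \eqref{eq:key} fails in one of them is at most $4p^4LN^{-5}$. Suppose that \eqref{eq:key} holds in all of them.

Before step $t(u)$, the population run selects only proposals that the protected run does not discard. A proposal that ranks first among all proposals also ranks first among those not discarded. By induction, the two runs are in the same state at the start of step $t=t(u)$. Let $x=x_t\in F_u$ be the vertex that the population run then removes.

If the selected proposal is direct, then \eqref{eq:key} for the seminorm $|y_j|$ gives
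\[
|P^{W_t}_{jx}|\ge\tau/\rho\ge3\tau>\theta_t\tau\qquad\text{for all }j\in F_u\setminus\{x\}.
\]
If it is inherited from $B_s$, then $d_{W_t,B_s}(P^{W_t}e_x)\le\theta_t\tau$, and \eqref{eq:key} gives
\[
d_{W_t,B_s}(e_j)\le\theta_t\rho\qquad\text{for all }j\in F_u.
\]
In both cases $F_u\subseteq B_t$. A union bound over $u$ completes the proof.\epf

\subsection{The Size of the Recorded Sets}

The covering property also forces the recorded sets to be small.

\begin{prop}\label{prop:size}
If the population run is covering, then $\max_t|B_t|=\nabla_G+1$.
\end{prop}

\pf A largest family lies in some $B_t$, so $\max_t|B_t|\ge\nabla_G+1$.

We prove $|B_t|\le\nabla_G+1$ by induction on $t$. It is enough to find one proposal of at most this size at step $t$. Let $u$ be the last member of $W_t$ in a topological order of $G$, so that Lemma \ref{lem:last} applies.

If $F_u\subseteq W_t$, then by Lemma \ref{lem:last}(a) the set of the direct proposal $(u,0)$ is contained in $F_u$.

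Otherwise $s=t(u)$ is less than $t$, and $u\in F_u\subseteq B_s$ because the run is covering. By Lemma \ref{lem:last}(b),
\[
d_{W_t,B_s}(P^{W_t}e_u)\le\eta\sqrt L\le\tau\le\theta_t\tau.
\]
So the inherited proposal $(u,s)$ exists. Since $\theta_t\le2$, Lemma \ref{lem:count} shows that its set has at most $|B_s|$ elements. By induction, $|B_s|\le\nabla_G+1$.\epf

\subsection{Sampling Error}

We measure the error in $\hat\Sigma$ relative to $\Sigma$, which removes any dependence on the condition number. Let $\delta=N^{-14}$.

\begin{lem}\label{lem:sample}
With probability at least $1-6p^2LN^{-2}$, whatever the weights,
\begin{equation}\label{eq:relative}
(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma.
\end{equation}
\end{lem}

\pf Write $X=M\xi$, where $\xi_u=\epsilon_u/\sigma_u$ and $M$ is invertible. Then $\Sigma=MM^T$ and $\hat\Sigma=M(S-\bar\xi\bar\xi^T)M^T$, where $S=n^{-1}\sum_i\xi^{(i)}(\xi^{(i)})^T$. So \eqref{eq:relative} holds if $\|S-I\|\le\delta/2$ and $\|\bar\xi\|^2\le\delta/2$.

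Each entry of $S-I$ has mean $0$ and variance at most $L/n$, so $\E\|S-I\|^2\le p^2L/n$. Also $\E\|\bar\xi\|^2=p/n$. By Markov's inequality, the failure probability is at most
\[
\frac{4p^2L}{n\delta^2}+\frac{2p}{n\delta}\le\frac{6p^2L}{n\delta^2},
\]
and $n\delta^2=N^2$.\epf

\begin{lem}\label{lem:perturb}
Suppose that \eqref{eq:relative} holds and that $\|P\|\le2LN^2$. Let $\kappa=4LN^{-3}$. Then for all $W$, $Q$ and $y\in\R^W$,
\[
\|\hat P^W-P^W\|\le\kappa\tau,\qquad|\hat d_{W,Q}(y)-d_{W,Q}(y)|\le\kappa\,d_{W,Q}(y).
\]
\end{lem}

\pf Restricting \eqref{eq:relative} to $W$ and inverting gives $(1+\delta)^{-1}P^W\preceq\hat P^W\preceq(1-\delta)^{-1}P^W$. Hence
\[
\|\hat P^W-P^W\|\le2\delta\|P\|\le4LN^{-12}=\kappa\tau.
\]

For the second claim, fix $\gamma$ and write $c=c_W(\gamma)$, $\hat c=\hat c_W(\gamma)$ and $\|a\|_\Sigma=(a^T\Sigma a)^{1/2}$. From the definition of $c$ as a minimum, $(1-\delta)c\le\hat c\le(1+\delta)c$. Therefore $|\sqrt{\hat c}-\sqrt c|\le\delta\sqrt c$.

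Next let $g=\gamma-r_W(\gamma)$, so that $\Sigma_{WV}g=0$ and $\|g\|_\Sigma=\sqrt c$. The linear map $\hat r_W$ fixes $\R^W$, so the vector $w=\hat r_W(\gamma)-r_W(\gamma)$ equals $\hat r_W(g)$. Thus $\hat\Sigma_{WW}w=\hat\Sigma_{WV}g$, and
\[
(1-\delta)\|w\|_\Sigma^2\le w^T\hat\Sigma w=w^T\hat\Sigma g=w^T(\hat\Sigma-\Sigma)g\le\delta\|w\|_\Sigma\sqrt c.
\]
It follows that $\|w\|\le\|P\|^{1/2}\|w\|_\Sigma\le2\delta\|P\|^{1/2}\sqrt c$.

Let $f(\gamma)$ be the expression minimized in Definition \ref{def:distance}, and let $\hat f(\gamma)$ be its sample version at the same $y$. Since $\eta\sqrt c\le f(\gamma)$,
\[
|\hat f(\gamma)-f(\gamma)|\le\|w\|+\eta\,|\sqrt{\hat c}-\sqrt c|\le\delta\Big(\frac{2\|P\|^{1/2}}{\eta}+1\Big)f(\gamma).
\]
The factor on the right is at most $N^{-14}(2\sqrt{2L}\,N^{11}+1)\le\kappa$. Minimizing over $\gamma\in\R^Q$ gives the claim.\epf

We now use the random thresholds. The same device is used to make algorithms reproducible by \cite{impagliazzo2022}.

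\begin{prop}\label{prop:stable}
Fix weights with $\|P\|\le2LN^2$. Except with probability $96p^3LN^{-3}$ over $\theta_1,\dots,\theta_p$, the sample run coincides with the population run for every $\hat\Sigma$ that satisfies \eqref{eq:relative}.
\end{prop}

\pf Given its state, step $t$ of the population run is decided by comparing $\theta_t$ with at most $3p^2$ numbers $T$. With $W=W_t$, these have the forms
\[
|P^W_{jx}|/\tau,\qquad d_{W,B_s}(P^We_x)/\tau,\qquad d_{W,B_s}(e_j)/\rho.
\]
They are determined by $\theta_1,\dots,\theta_{t-1}$, so each is within $4\kappa$ of $\theta_t$ with probability at most $8\kappa$. Except with probability $24p^3\kappa=96p^3LN^{-3}$, this happens at no step. Assume that we are in this case.

Suppose that the two runs are in the same state at the start of step $t$, and let $\hat T$ be the sample version of $T$. We claim that $|\hat T-T|\le\kappa(1+T)$. For the first and third forms this is immediate from Lemma \ref{lem:perturb}. For the second, we also use that $\hat d_{W,B_s}$ is a seminorm bounded by the Euclidean norm, so that replacing $P^We_x$ by $\hat P^We_x$ changes its value by at most $\kappa\tau$.

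If $T\le3$, then $|\hat T-T|\le4\kappa$, so $T$ and $\hat T$ lie on the same side of $\theta_t$. If $T>3$, then $\hat T>3-4\kappa>2$, so both exceed $\theta_t$. The two runs therefore form the same proposals and make the same selection. The result follows by induction on $t$.\epf

\subsection{The Main Theorem}

We can now prove the two results stated in Section 3.1.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}\par\noindent
Suppose that $\mathcal{E}$ occurs, that the population run is covering, that \eqref{eq:relative} holds, and that the two runs coincide. Then the sets of the sample run cover all families, and $\hat\nabla=\nabla_G$ by Proposition \ref{prop:size}. By \eqref{eq:E}, \eqref{eq:norms}, Proposition \ref{prop:cover}, Lemma \ref{lem:sample} and Proposition \ref{prop:stable}, the probability that one of these conditions fails is at most
\[
\frac{p^2L}{N^2}\Big(\frac32+\frac{4p^3}{N^3}+6+\frac{96p}{N}\Big)\le\frac{18p^2L}{N^2}=18p^2L\,n^{-1/15},
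\]
where we used $p/N\le1/10$.

Forming $\hat\Sigma$ takes $\mathcal{O}(np^2)$ operations. For each pair $s<t$, the function $\hat d_{W_t,B_s}^{\,2}$ is a quadratic form whose matrix is found by least squares in $\mathcal{O}(p^3)$ operations. Evaluating it at the required $\mathcal{O}(p)$ vectors costs the same amount, as does computing $\hat P^{W_t}$. The procedure therefore takes $\mathcal{O}(p^5)$ operations.\epf

\noindent\textbf{Proof of Corollary \ref{cor:fixed}:}\par\noindent
Let $d^0_{W,Q}$ be the seminorm of Definition \ref{def:distance} with $\eta=0$. Then $d^0_{W,Q}\le d_{W,Q}$, and $d_{W,Q}(y)\to d^0_{W,Q}(y)$ as $n\to\infty$.

Draw the weights as independent standard normal variables, which gives an $L$-regular model for some $L$. By Lemma \ref{lem:invariance}, we may apply Lemma \ref{lem:family} to $d^0_{W,Q}$, and also to the seminorms $|y_j|$. Letting $N\to\infty$ there and in \eqref{eq:E}, we find that almost surely the following hold for each of the finitely many $(u,W,Q,x)$ with $F_u\subseteq W$ and $x\in F_u\cap Q$:
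\begin{enumerate}
\item[(i)] $P^W_{jx}\ne0$ for all $j\in F_u\setminus\{x\}$;
\item[(ii)] if $d^0_{W,Q}(P^We_x)=0$, then $d^0_{W,Q}(e_j)=0$ for all $j\in F_u$.
\end{enumerate}
So (i) and (ii) hold outside a set of weights of Lebesgue measure zero. Fix weights for which they hold, and let $n$ be large.

Since $\tau\to0$, the entries in (i) exceed $2\tau$ in absolute value. Likewise, $d_{W,Q}(P^We_x)\le2\tau$ forces $d^0_{W,Q}(P^We_x)=0$, and then (ii) gives $d_{W,Q}(e_j)\le\rho$ for all $j\in F_u$. The population run is therefore covering for every choice of the $\theta_t$. Also $\|P\|\le2LN^2$ for large $n$. Proposition \ref{prop:size}, Lemma \ref{lem:sample} and Proposition \ref{prop:stable} now bound the error probability by $16p^2L\,n^{-1/15}$.\epf

\section{}

This appendix proves Theorem \ref{thm:lower} by hiding one missing edge in a complete DAG. We use the fact that a Wishart prior on $P$ has a product form under every ordering of the vertices \citep{geiger2002}, together with the second moment method for mixtures \citep{ingster2003}.

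\subsection{Two Mixtures of Networks}

Let $m=\lfloor k/2\rfloor$, $q=2m+1$ and $\nu=4q$. All limits are as $m\to\infty$. We work on $q$ of the vertices, relabeled as a disjoint union $\{0\}\cup J_1\cup J_2$ with $|J_1|=|J_2|=m$. The other $p-q$ variables are independent standard normals and play no role. Every DAG below has maximum in-degree at most $q-1\le k$.

Let $\mu$ be the law of independent vectors $g_w\sim N(0,I_\nu)$, one for each of the $q$ vertices. Given these vectors, the samples are centered Gaussian, with inverse covariance matrix $P_{uw}=g_u^Tg_w/\nu$.

Fix any ordering of the vertices. Apply the Gram--Schmidt process to the $g_u$, from the last vertex to the first, to obtain orthonormal vectors $f_u$. Then $P=\sum_ua_ua_u^T$, where $(a_u)_w=g_w^Tf_u/\sqrt\nu$ vanishes whenever $w$ comes after $u$. By Lemma \ref{lem:laplacian}, the samples follow a linear BN on the complete DAG with this ordering, with
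\[
\sigma_u=1/(a_u)_u,\qquad\beta_{wu}=-\sigma_u(a_u)_w.
\]
Bartlett's decomposition \citep[Theorem 3.2.14]{muirhead1982} states that the numbers $g_w^Tf_u$, for $w$ no later than $u$, are independent. They are standard normal for $w\ne u$. The square of $g_u^Tf_u$ is chi-squared with $\nu-r$ degrees of freedom, where $r$ is the number of vertices after $u$.

So, given the variances, the weights are independent with $\beta_{wu}\sim N(0,\sigma_u^2/\nu)$. By the exponential tail bounds for chi-squared variables, all the variances lie in $[1/2,2]$ with probability $1-o(1)$. For such variances and large $m$, the conditional model is $2\sqrt{k+1}$-regular.

For $i\in J_1$ and $T\subseteq J_2$, let $v_{iT}$ be the unit vector along the component of $g_i$ orthogonal to $\{g_w:w\in T\}$. For $c\in[0,1]$, let $\mu^c_{iT}$ be the law obtained from $\mu$ by multiplying the component of $g_0$ along $v_{iT}$ by $c$. In an ordering that ends with $0$, then $i$, then the members of $T$, we have $f_i=v_{iT}$. The operation changes none of the $f_u$. It multiplies $\beta_{0i}$ by $c$ and leaves every other parameter as it was. In particular, $c=0$ deletes the edge $0\to i$.

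Let $\mu^c$ be the average of $\mu^c_{iT}$ over all pairs $(i,T)$. Let $D$ and $D^c$ be the laws of the $n$ samples under $\mu$ and $\mu^c$. Apart from components of total mass $o(1)$, $D$ is a mixture of $2\sqrt{k+1}$-regular models with $\binom q2$ edges, and $D^0$ is a mixture of such models with $\binom q2-1$ edges.

\subsection{The Distance Between the Mixtures}

\begin{lem}\label{lem:tv}
Uniformly over $n\le2^m$, the total variation distance between $D$ and $D^0$ tends to $0$.
\end{lem}

\pf Let $c=2^{-m/2}$. We compare both laws with $D^c$.

First fix $(i,T)$, and build networks with laws $\mu^0_{iT}$ and $\mu^c_{iT}$ from the same draw of $\mu$. They differ only in $\beta_{0i}$, so the Kullback--Leibler divergence between the laws of their samples is
\[
\frac{nc^2(g_0^Tf_i)^2}{2\nu}\,\Var(X_0).
\]
Here $\Var(X_0)$ depends only on the parameters of $0$ and of earlier vertices, so it is independent of $g_0^Tf_i$. As a diagonal entry of an inverse Wishart matrix, it has mean $\nu/(\nu-q-1)$. The expected divergence is thus $nc^2/(2(\nu-q-1))=o(1)$. By Pinsker's inequality and convexity, $D^0$ and $D^c$ are at distance $o(1)$.

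It remains to compare $D^c$ with $D$, and for this it suffices to show that $\chi^2(\mu^c,\mu)\to0$. Under $\mu^c_{iT}$, the vectors other than $g_0$ have the same law as under $\mu$. Given them, $g_0\sim N(0,I-C)$ with $C=(1-c^2)v_{iT}v_{iT}^T$. For two such matrices $C$ and $C'$, a Gaussian integral shows that the product of the likelihood ratios against $N(0,I)$ has mean $\det(I-CC')^{-1/2}$.

Let $(i,T)$ and $(i',T')$ be independent and uniform. Write $v=v_{iT}$, $v'=v_{i'T'}$ and $Y=1-(v^Tv')^2$. Then
\[
1+\chi^2(\mu^c,\mu)=\E\Big[\big(1-(1-c^2)^2(v^Tv')^2\big)^{-1/2}\Big]\le\E\big[\min\{Y^{-1/2},1/c\}\big].
\]
Note that $Y$ is at least the squared length of the projection of $v'$ onto any subspace orthogonal to $v$. Also, if a uniform unit vector in dimension $a$ is projected onto a subspace of dimension $b\ge3$, the squared length has a beta distribution whose reciprocal has mean $(a-2)/(b-2)$. We distinguish three cases.

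If $i\ne i'$, then $v$ does not depend on $g_{i'}$. Given all the other vectors, $v'$ is a uniform unit vector in a space of dimension $a\ge\nu-m$. This space has a subspace of dimension $a-1$ orthogonal to $v$. So $\E[Y^{-1}]\le(a-2)/(a-3)=1+o(1)$.

If $i=i'$ and $|T\setminus T'|\ge3$, then $v$ is orthogonal to the span of $\{g_w:w\in T\setminus T'\}$. This span is independent of $v'$, which is a uniform unit vector in $\R^\nu$. So $\E[Y^{-1}]\le\nu$. By symmetry the same holds if $|T'\setminus T|\ge3$. This case has probability at most $1/m$.

In the remaining case $T$ and $T'$ differ in at most four elements. This has probability $\mathcal{O}(m^42^{-m})$, and we use the bound $1/c$.

Combining the three cases with Jensen's inequality gives
\[
\chi^2(\mu^c,\mu)\le o(1)+\frac{\sqrt\nu}{m}+\mathcal{O}(m^42^{-m/2}),
\]
which tends to $0$.\epf

\noindent\textbf{Proof of Theorem \ref{thm:lower}:}\par\noindent
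Suppose that an estimator is correct with probability at least $2/3$ in every $2\sqrt{k+1}$-regular Gaussian model with $\nabla_G\le k$. Then it returns $\binom q2$ with probability at least $2/3-o(1)$ under $D$, and with probability at most $1/3+o(1)$ under $D^0$. For large $k$ this contradicts Lemma \ref{lem:tv}.\epf

\end{document}
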